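# The Logarithmic Gain in Calculating the Proximal Point by Subgradients in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly convex kernel, Kabbadj's subgradient algorithms calculate the proximal point in $\mathbb R^d$ with error $O(n^{-1/2})$. We study how far this estimate can be improved on a fixed problem with $d\ge2$. We assume bounded directions, sufficiently large steps of order $1/n$, and summable tolerances that are $O(1/n)$. We construct runs whose error is at least a constant times $n^{-1/2}(\log n)^{-1/p}/\log\log n$ for all large $n$, where $p=2+\lfloor (d-1)^2/4\rfloor$. Conversely, for each $p>(d-1)(d+2)/2$, every run has error at most $n^{-1/2}(\log n)^{-1/p}$ outside a set of indices of logarithmic density zero. The critical power of the logarithm is therefore $1/2$ in the plane and of order $1/d^2$ in general.

**Keywords:** proximal point, subgradient method, lower bound, rate of convergence

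## 1. Introduction

Given $\lambda>0$ and a point $x$, consider the problem

$$(Q):\quad\text{find } x^*=(\nabla h+\lambda\partial f)^{-1}(\nabla h(x)),$$

and the iteration

$$x_{n+1}=P_C(x_n-\rho_nu_n),\qquad u_n=\frac{\nabla h(x_n)-\nabla h(x)}{\lambda}+v_n,\qquad v_n\in\partial_{\varepsilon_n}f(x_n),\tag{1}$$

where $P_C$ is the projection on $C=\operatorname{dom}f$.

Bruck [3] obtained the error $O(n^{-1/2})$ for a similar calculation of the resolvent of a monotone operator. Kabbadj [8] obtained it for $(Q)$, with $h$ strongly convex and $\varepsilon_n=\rho_n$. He treated both (1), called $A_1(h)$, and a normalized variant $A_2(h)$. With those tolerances the estimate is attained on the line (Remark 2.3). We ask what can be gained with more accurate, or exact, subgradients.

The known lower bounds do not answer this question. In [6, 9, 10] the function depends on the number of iterations. Beretta, Cesari, Colomboni and Paudice [2] give sharp bounds in fixed dimension, but for objective values and a prescribed horizon. When $f$ is a support function and $h$ is quadratic, (1) is a Frank–Wolfe method [1], for which Pokutta [11, 12] proved little-$o$ improvements under additional geometric hypotheses. Closest in spirit is the work of Siegel and Wojtowytsch [13]. They found a logarithmic gain for gradient flows in finite dimension, with an exponent independent of $d$.

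A run of (1) is called *admissible* if:

(i) $f$ is proper, convex and lower semicontinuous, and $C$ is closed;

(ii) $h$ is $C^1$ on an open convex set containing $C$ and $x$, and $h/\lambda$ is strongly convex with parameter $\mu>0$;

(iii) $\{u_n\}$ is bounded, $\rho_n>0$, and $1/\mu<\liminf n\rho_n\le\limsup n\rho_n<\infty$;

(iv) $\varepsilon_n\ge0$, $\varepsilon_n=O(1/n)$ and $\sum\varepsilon_n<\infty$.

Conditions (i)–(iii) hold in Propositions 2.4 and 3.2 of [8], once the normalization of $A_2(h)$ is absorbed into the step. Let $p_d$ be the infimum of the $p>0$ such that every admissible run in $\mathbb R^d$ satisfies

$$\sum_{n\ge1}\frac1n\big(\sqrt n\,\|x_n-x^*\|\big)^p<\infty .$$

We prove that, for all $d\ge2$,

$$2+\Big\lfloor\frac{(d-1)^2}{4}\Big\rfloor\ \le\ p_d\ \le\ \frac{(d-1)(d+2)}2 .\tag{2}$$

Sections 2 and 3 construct the examples, and Section 4 proves the upper bound.

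We write $\mathbb B$ for the closed unit ball and $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. The letter $K$ denotes positive constants that may change from line to line. The notation $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. Study of a first example

In this section and the next, $h=\frac12\|\cdot\|^2$, $\lambda=1$, $x=0$ and $\rho_n=c/(n+\sigma)$, with arbitrary fixed $\sigma>c>1$. A *test run* is a sequence

$$x_{n+1}=(1-\rho_n)x_n-\rho_nv_n,\qquad v_n\in\partial f(x_n),\tag{3}$$

where $f$ is convex and Lipschitz on $\mathbb R^d$ and $f\ge0=f(0)$. Such a run is bounded and admissible, and $x^*=0$. It is a run of (1) for every choice of tolerances. It remains one if $f$ is restricted to a large closed ball, so the examples also apply to compact domains.

Put $\tau_n=(1-\rho_n)/\rho_n\asymp n$ and $w_n=\tau_nx_n$. Then the recursion in (3) becomes

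$$w_{n+1}=\gamma_n(w_n-v_n),\qquad \gamma_n=1-\frac{c-1}{n+\sigma},\tag{4}$$

and $\gamma_i\cdots\gamma_{n-1}\asymp(i/n)^{c-1}$ for $1\le i\le n$.

**Lemma 2.1.** A test run defined for $n\ge n_0$ extends to all $n\ge0$.

*Proof.* Given $x_{n+1}$, let $x_n$ minimize the coercive function $\frac{1-\rho_n}2\|y\|^2-\rho_nf(y)-\langle x_{n+1},y\rangle$, and take $v_n\in\partial f(x_n)$. Replacing $f$ by the corresponding affine minorant gives a smooth function that is also minimized at $x_n$. Its optimality condition is (3). □

**Theorem 2.2.** Let $\{\delta_n\}$ be positive, nonincreasing and square summable. There is a test run in $\mathbb R^2$ with $\|x_n-x^*\|\gtrsim\delta_n$ for all large $n$.

*Proof.* Put $a_n=n^{-2/3}\max_{i\le n}i^{2/3}\delta_i\ge\delta_n$. Then $a_n$ is nonincreasing and $n^{2/3}a_n$ is nondecreasing. Moreover $a_n^2\lesssim n^{-4/3}\sum_{i\le n}i^{1/3}\delta_i^2$, so $\sum a_n^2<\infty$.

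Take $n_0$ large and odd, and set $z_{n_0}=0$. For odd $n\ge n_0$ define

$$z_{n+1}=\gamma_n(z_n+a_n),\qquad z_{n+2}=\gamma_{n+1}z_{n+1}.$$

Thus $z_{n+2}$ is a convex combination of $z_n$ and

$$\hat z_n=a_n\frac{\gamma_n\gamma_{n+1}}{1-\gamma_n\gamma_{n+1}}.$$

The fraction is a rational function of $n$ equivalent to $n/(2c-2)$, so $\hat z_n$ increases for $n\ge n_0$. By induction, $z_n\le z_{n+2}\le\hat z_n\lesssim na_n$ for odd $n$. The inputs between times $n/2$ and $n$ give $z_n\gtrsim na_n$ for all large $n$.

Since $a_n-a_{n+2}\lesssim a_n/n$, the following quantities are finite for odd $n\ge n_0$:

$$H_n=\frac12+\sum_{i\ge n,\ i\text{ odd}}(a_i-a_{i+2})z_i,\qquad R_n=\sqrt{2H_n}.$$

For odd $n,n'\ge n_0$, in either order, the monotonicity of $z_i$ along odd indices gives

$$R_n(R_n-R_{n'})\ge H_n-H_{n'}\ge(a_n-a_{n'})z_n.\tag{5}$$

Let $L=\sup_{n>n_0\text{ even}}R_{n+1}/\gamma_n$ and

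$$f(y,z)=\max\Big\{0,\ -Ly,\ \sup_{n\ge n_0\text{ odd}}(R_ny-a_nz)\Big\}.$$

For odd $n$ take $w_n=(R_n,z_n)$ and $v_n=(R_n,-a_n)$. By (5), the supremum at $w_n$ is attained at the index $n$. Letting $n'\to\infty$ shows that it is positive. For even $n$ take $w_n=(0,z_n)$, where $f$ vanishes, and $v_n=(-R_{n+1}/\gamma_n,0)$.

In both cases $v_n\in\partial f(w_n)=\partial f(x_n)$, because $f$ is positively homogeneous. The recursion (4) holds, and $\|x_n\|\ge z_n/\tau_n\gtrsim\delta_n$. □

**Remark 2.3.**

(a) The choice $\delta_n=(n\log n)^{-1/2}/\log\log n$ for large $n$ gives $p_2\ge2$.

(b) For no sequence $\omega_n\to\infty$ is the error $O(n^{-1/2}/\omega_n)$ on all test runs. Indeed, choose $n_k\uparrow\infty$ with $\omega_{n_k}\ge4^k$ and take $\delta_n^2=\sum_{k:\,n_k\ge n}2^{-k}/n_k$. A logarithmic gain must therefore allow exceptional indices.

(c) With $\varepsilon_n=\rho_n$ there is no gain at all. For $f(y)=y^2/2$ on the line, one may take $v_n=x_n-\sqrt{2\rho_n}$. Then $x_{n+1}=(1-2\rho_n)x_n+\sqrt2\rho_n^{3/2}$, so $x_n\asymp n^{-1/2}$.

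## 3. Study of a second example

In the plane, $z_n$ grows at the expense of the amplitude $R_n$, whose total decrease is finite. In higher dimension, one decrease of the amplitude can be used in $N$ different directions to raise a coordinate $z^1$. Each doubling of $z^1$ can in turn be used in $N$ directions to raise a coordinate $z^2$, and so on. This nesting produces an exponent quadratic in $d$.

Let $d\ge3$, $r=\lfloor(d-1)/2\rfloor$ and $m=d-r\ge2$. Points are written $(y,z)\in\mathbb R^m\times\mathbb R^r$, with $z=\sum z^ie_i$. We choose, in this order, a small $\kappa>0$ and large integers $M$, $E_0$, $k_0$. Before Theorem 3.3, implied constants depend only on $d,c,\sigma$.

**The schedule.** Put $T=2(r+1)$.

- *Period* $j$ consists of the times $Tj,\dots,Tj+T-1$.
- *Stage* $k\ge k_0$ consists of the periods $16^k\le j<16^{k+1}$.
- The stages are grouped into consecutive *epochs* $E=E_0,E_0+1,\dots$. Epoch $E$ has $N_E^r$ stages, where $N_E=\lfloor E^{(m-1)/2}\rfloor>M$. They are labelled lexicographically by $(t_1,\dots,t_r)\in\{1,\dots,N_E\}^r$.
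- An *$i$-block* is the set of stages sharing $E,t_1,\dots,t_i$. We put $t_{r+1}=t_r$, so that $r$-blocks and $(r+1)$-blocks are single stages.

In each period the odd times have *types* $2,3,\dots,r+1,1$, in this order. There is one exception: the last time of each 1-block has type 2 instead of type 1.

In stage $k$ of epoch $E$, put

$$\eta=\frac1{E\log^2E},\qquad Z_r=(\kappa^{r+2}\eta)^{1/2}4^k .$$

Let $\eta_0$ be the first value of $\eta$. For $i<r$, put $Z_i=2^l$ on the $l$-th $i$-block, counting from $l=0$ across all epochs. For $k_0$ large, $1\le Z_1\le\dots\le Z_r$. Each $Z_i$ is constant on $i$-blocks and is multiplied by a factor in $[2,4]$ from one to the next. Set

$$b=\frac{\eta}{Z_1},\qquad a_i=\frac{\kappa^{i+1}\eta}{Z_i},\qquad s=16^{-k}(Z_1,\dots,Z_r),$$

so that $s^iZ_i\le\kappa^{r+2}\eta$. Define

$$q_n=\begin{cases}be_1,& n\text{ even},\\ -\big((r+1)b+a_1\big)e_1,& n\text{ of type }1,\\ a_{i-1}e_{i-1}-a_ie_i,& n\text{ of type }i,\ 2\le i\le r,\\ a_re_r-s,& n\text{ of type }r+1.\end{cases}$$

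These vectors sum to $-s$ over a nonexceptional period, and $\|q_n\|,\|s\|\lesssim b$. Starting at $n_0=T16^{k_0}$, define

$$z_{n_0}=\tau_{n_0}s,\qquad z_{n+1}=\gamma_n(z_n-q_n),\qquad \xi_n=z_n^1/\tau_n .$$

**Lemma 3.1.**

(i) At all times $z_n^i\asymp Z_i$. In particular $\xi_n\asymp s^1$.

(ii) If $n_-<n_+$ are the first times of two consecutive 1-blocks, then $\xi_{n_+}\le\xi_n\le\xi_{n_-}$ for all even $n\in[n_-,n_+]$.

*Proof.* (i) Write $-q_n=g_n+\tilde g_n$, where $g_n=s$ at the first time of each period and $g_n=0$ otherwise. Each 1-block has one exceptional period, and $b$ at least halves from one 1-block to the next. Hence all partial sums of $\tilde g_n$ are $O(\eta_0)$. The weights $\gamma_j\cdots\gamma_{n-1}$ increase with $j$ and are at most 1. By Abel summation, the contribution of $\tilde g$ to $z_n$ is $O(\eta_0)$, which is negligible since $Z_i\ge1$.

The inputs $g_n^i$ total $15Z_i$ in each stage, and those made $l$ stages earlier have weight $\asymp16^{-(c-1)l}$. The sequence $Z_i$ is nondecreasing and grows by a factor at most 4 per stage. These inputs and the initial value therefore contribute $\asymp Z_i$.

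(ii) We have $\xi_{n+1}-\xi_n=-\rho_n(\xi_n+q_n^1)=O(b/n)$, and $b/n\lesssim\eta_0s^1$. Over $T$ consecutive nonexceptional times in one 1-block, this gives

$$\xi_{n+T}-\xi_n=-\rho_n\big(T\xi_n-\tilde s+O(\eta_0s^1)\big).\tag{6}$$

Here $\tilde s\le s^1$, with equality if the times lie in one stage.

Put $D_n=T\xi_n-s^1$, and suppose that $D_n\ge s^1$ at the start of a stage, as is true at $n_0$. Over the nonexceptional periods of this stage, with $s^1$ held fixed,

$$D_{n+T}=(1-T\rho_n)D_n+O(\rho_n\eta_0s^1).$$

Within any period, $D_n$ changes by $O(\eta_0s^1)$. Since $\sum\rho_n\lesssim1$ over a stage, $D_n\gtrsim s^1$ throughout the stage and at its endpoint. Then $s^1$ is divided by at least 4, so the supposition holds at the next stage.

Now (6) gives $\xi_{n+T}\le\xi_n$ whenever $n$ and $n+T$ lie in one 1-block. Also $\xi_{n+2}\le\xi_n$ for even $n$ unless $n+1$ has type 1, because $q_n^1=b$ and $q^1_{n+1}\ge-\kappa b$. Type 1 occurs only at the end of a period, and never in the last period of a 1-block. These two inequalities give (ii). □

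**The function.** Let $\psi$ be continuous, zero on $(-\infty,0]$, and of slope $b$ on the interval $[\xi_{n_+},\xi_{n_-}]$ of each 1-block. Extend the first interval to $+\infty$. Then $\psi$ is convex, nondecreasing and Lipschitz, and $b\in\partial\psi(\xi_n)$ for even $n$. Moreover,

$$\tau_n\psi(\xi_n)\asymp\eta\quad(n\text{ even}),\qquad \tau_n\psi(\xi_n)\lesssim\eta\quad(n\text{ odd}).\tag{7}$$

The upper bounds follow from $\psi(\xi_n)\le b\xi_n$ for even $n$ and $\xi_n\le\xi_{n-1}$ for odd $n$. For the lower bound, Lemma 3.1(i) shows that $\xi$ falls below $\xi_n/2$ within a bounded number of stages. During these, $b$ decreases by a bounded factor, so $\psi(\xi_n)\gtrsim b\xi_n$.

Fix $2(r+1)$ disjoint closed caps in the positive part of the unit sphere of $\mathbb R^m$, one for each type and each parity of $E$. For each $E$, choose in every cap of that parity $N_E$ points at mutual distances $\gtrsim E^{-1/2}$. At a time $n$ of type $i$, let $\theta$ be point number $t_i$ of its cap, and let $\bar k$ be the last stage of the current $i$-block. Put

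$$H=\frac12+\frac1\kappa\sum_{E'\ge E}\frac1{E'\log^2E'},\qquad y_n=\sqrt{2H}\,\theta,\qquad \beta_n=\kappa^{i+1}\eta\,16^{-\bar k}.$$

The triple $(y_n,q_n,\beta_n)$ depends only on the type $i$ and the $i$-block.

For odd $n$ put $v_n=(y_n,q_n)$. For even $n$ put $y_n=0$ and $v_n=(-y_{n+1}/\gamma_n,q_n)$. Then $w_n=(y_n,z_n)$ satisfies (4). Finally, let

$$f(y,z)=\max\Big\{0,\ \ \psi(z^1)+\sup_{n\text{ even}}\Big\langle-\frac{y_{n+1}}{\gamma_n},y\Big\rangle,\ \ \sup_{n\text{ odd}}\big(\langle y_n,y\rangle+\langle q_n,z\rangle-\beta_n\big)\Big\}.$$

This function is convex and Lipschitz, and $f\ge0=f(0)$.

**Proposition 3.2.** With $x_n=w_n/\tau_n$, we have $v_n\in\partial f(x_n)$ for all $n\ge n_0$.

*Proof.* Fix $n$, in stage $k$ of epoch $E$. Let $n'$ be any odd time, of type $i$, and mark its parameters with primes. Put

$$\Delta=k-\bar k',\qquad R'=\langle q_{n'},z_n\rangle-\beta_{n'}\tau_n .$$

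If $i=1$, then $R'\le0$. If $i\ge2$ and $\Delta\le0$, then $R'\le a'_{i-1}z_n^{i-1}\lesssim\kappa^2\eta$. If $\Delta>0$, Lemma 3.1 gives, for every type,

$$R'\le\eta'\kappa^i\big(K4^\Delta-K^{-1}\kappa16^\Delta\big).$$

For $i\ge2$ the right side is at most $K^3\kappa\eta'/4$. Choose $M=M(\kappa)$ so that it also yields

$$R'\le-(\Delta+1)\eta'/\kappa\qquad\text{when }\Delta>M.\tag{8}$$

If $\Delta\le M$, then $E'\ge E-1$ and $\eta'\le2\eta$. Thus, in all cases,

$$R'\le K\kappa\eta.\tag{9}$$

Suppose $n$ is even, so that $y_n=0$. By (7) and (9), $f(x_n)=\psi(\xi_n)$ when $\kappa$ is small. Since $b\in\partial\psi(\xi_n)$, we obtain $v_n\in\partial f(x_n)$.

Suppose $n$ is odd, and put $R=\langle q_n,z_n\rangle-\beta_n\tau_n=O(\eta)$. After multiplication by $\tau_n$, the affine piece of index $n$ has value $2H+R\ge\frac12$ at $x_n$. This exceeds the first two terms of the maximum, by (7) and the positivity of the caps. Its excess over the piece of index $n'$ is

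$$X=H-H'+\tfrac12\|y_n-y_{n'}\|^2+R-R'.$$

It remains to show that $X\ge0$. There are four cases.

1. *$\Delta>M$.* Here $H'-H\le\Delta\eta'/\kappa$ and $R\ge-\eta'/\kappa$, so (8) suffices.

2. *$E'>E$.* Here $H-H'\ge\eta/\kappa$, while $R-R'\ge-K\eta$ by (9).

3. *$\Delta\le M$, $E'\le E$ and $\theta'\ne\theta$.* Here $\|y_n-y_{n'}\|^2\gtrsim1/E$. The other terms sum to at least $-K/(\kappa E\log^2E)$, so $X\ge0$ for $E_0$ large.

4. *$\Delta\le M$, $E'\le E$ and $\theta'=\theta$.* By the choice of caps, the two times have the same epoch, type $i$ and label $t_i$. If they share their $i$-block, then $X=0$. Otherwise $i\ge2$ and they lie in different $(i-1)$-blocks. We must have $n'>n$, since $n'<n$ would give $\Delta\ge N_E>M$. Hence
$$R'\le a'_{i-1}z_n^{i-1}\le\tfrac12a_{i-1}z_n^{i-1}\le R.$$
The last inequality holds because $a_{i-1}z_n^{i-1}\asymp\kappa^i\eta$, while the negative terms of $R$ are $O(\kappa^{i+1}\eta)$. So $X=R-R'\ge0$. □

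**Theorem 3.3.** Let $d\ge3$ and $p=2+\lfloor(d-1)^2/4\rfloor$. There is a test run in $\mathbb R^d$ such that, for all large $n$,

$$\|x_n-x^*\|\asymp\frac1{\sqrt n\,(\log n)^{1/p}\log\log n}.$$

In particular $p_d\ge p$.

*Proof.* Proposition 3.2 and Lemma 2.1 give a test run. With all parameters now fixed, $\|x_n\|\asymp Z_r/n\asymp\sqrt{\eta/n}$. Since $p=2+r(m-1)$, in epoch $E$ we have

$$\log n\asymp k\asymp\sum_{E'\le E}N_{E'}^r\asymp E^{p/2}.$$

Substituting this in $\eta=1/(E\log^2E)$ gives the estimate. The series defining $p_d$ then diverges for every exponent below $p$. □

## 4. Study of the upper estimate

Fix an admissible run, and translate so that $x^*=0$. Let $F$ be $f+\lambda^{-1}D_h(\cdot,x)$ minus its minimum, with $F=+\infty$ outside $C$. Then $F(y)\ge\frac\mu2\|y\|^2$, and

$$\langle u_n,x_n-y\rangle\ge F(x_n)-F(y)+\tfrac\mu2\|x_n-y\|^2-\varepsilon_n\qquad(y\in C).\tag{10}$$

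Choose $\beta\in(1,2)$ with $\mu\rho_n\ge\beta/n$ for large $n$. The second estimate of the next lemma adapts the obtuse-angle argument of [2].

**Lemma 4.1.** $\|x_n\|^2\lesssim1/n$ and $F(x_n)\lesssim1/n$.

*Proof.* By (10), for $y\in C$,

$$\|x_{i+1}-y\|^2\le(1-\mu\rho_i)\|x_i-y\|^2-2\rho_i\big(F(x_i)-F(y)-K/i\big).\tag{11}$$

Taking $y=0$ gives the first estimate, since $\beta>1$. Summing over $[n/2,n]$ then gives an index $i_0$ in this range with $F(x_{i_0})\lesssim1/n$. Also $F(x_{i+1})-F(x_i)\lesssim1/i$ by (10). Choose $\theta\asymp1/n$ that bounds $F(x_{i_0})$, these increments, and the term $K/i$ of (11) on $[n/2,n]$.

Suppose $F(x_n)>5(d+2)\theta$. For $1\le l\le d+2$, let $i_l$ be the last index in $[i_0,n]$ with $F(x_{i_l})\le5l\theta$. Then $i_l<n$, and $F(x_i)>(5l-1)\theta$ on $[i_l,n]$. For $l'<l$, the midpoint $y$ of $x_{i_l}$ and $x_{i_{l'}}$ has $F(y)\le(5l-\frac52)\theta$. By (11), $\|x_n-y\|<\|x_{i_l}-y\|$, that is,

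$$\langle x_n-x_{i_l},\,x_n-x_{i_{l'}}\rangle<0.$$

But $\mathbb R^d$ does not contain $d+2$ vectors with pairwise negative scalar products. □

The next proposition shows that, at most relevant scales, a growing convex body is nearly a cylinder over a much smaller base. The counting of exceptional scales is in the spirit of [4], and the device of adding a ball goes back to [5]. Put $\bar p=(d-1)(d+2)/2$.

**Proposition 4.2.** Let $Q_j\subset\mathbb R^d$, $j\ge0$, be compact convex sets with nonempty interior, such that $0\in Q_j\subset Q_{j+1}\subset2Q_j$. There is $K$, depending only on $d$ and $Q_0$, with the following property. If $\ell$ is an integer and $2^{-\ell}\le\eta\le1/K$, then all but at most $K\ell^{d+1}\eta^{-\bar p/2}$ indices $j\ge\ell$ satisfy one of these conditions:

(a) $\operatorname{diam}Q_j\notin[2^{j/2-\ell},2^{j/2+\ell}]$;

(b) there are a symmetric matrix $B$ and a vector $z$ such that

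$$BQ_{j+\ell}+z\subset(1+K\eta)Q_{j-\ell},\qquad (I-B)\mathbb B+z\subset K\eta\,Q_{j-\ell}.$$

*Proof.* By John's theorem [7], there are centered ellipsoids $\mathcal E_j^0$ and points $\zeta_j$ with $\zeta_j+\mathcal E_j^0\subset Q_j\subset\zeta_j+d\mathcal E_j^0$. For $i\le j$ this implies $\mathcal E_i^0\subset d\mathcal E_j^0$. Order the semi-axes increasingly, and replace the $a$-th one at index $j$ by $1/d$ times its maximum over the indices $i\le j$. We obtain ellipsoids $\mathcal E_j$ with

$$\zeta_j+\mathcal E_j\subset Q_j\subset K\mathcal E_j,\qquad \mathbb B\subset K\mathcal E_j,\qquad \mathcal E_i\subset K\mathcal E_j\quad(i\le j).$$

Their semi-axes $\omega_a(j)$ are nondecreasing in both $a$ and $j$. Let $e_a(j)$ be the principal directions, and let $\|\cdot\|_j$ be the norm with unit ball $\mathcal E_j$.

Call $j\ge\ell$ *bad* if neither (a) nor (b) holds. An axis is *frozen* on an interval if its length varies there by a factor at most 2. Let $N_m$ be the supremum of the number of bad indices in a finite interval with at least $m$ frozen axes. Since $\operatorname{diam}Q_j\asymp\omega_d(j)$, condition (a) gives $N_d\lesssim\ell$. We shall prove that, for $m<d$,

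$$N_m\lesssim\ell\,\eta^{-\nu_m}(N_{m+1}+1),\qquad \nu_0=0,\quad\nu_m=\tfrac{m+1}2\ \ (m\ge1).\tag{12}$$

This suffices, because $\sum_{m<d}\nu_m=\bar p/2$.

*Step 1: separating the axes.* Fix a finite interval $J$ and a set $\Sigma$ of $m$ frozen axes. Call the other axes *free*, and put $\vartheta=8^{-\ell}$. A subinterval is *short* if some free axis varies on it by a factor at most $2\vartheta^{-2}$. It splits into $O(\ell)$ intervals with $m+1$ frozen axes, so it contains $O(\ell N_{m+1})$ bad indices.

For each free $a$ and each $a'\in\Sigma$, remove the short interval on which $\vartheta\min_J\omega_{a'}<\omega_a<\vartheta^{-1}\max_J\omega_{a'}$. We treat the at most $d^2+1$ remaining intervals separately. We may thus assume that, whenever exactly one of $a<a'$ belongs to $\Sigma$,

$$\omega_a(j)\le\vartheta\,\omega_{a'}(i)\qquad(i,j\in J).$$

For $i\le j$, the inclusion $\mathcal E_i\subset K\mathcal E_j$ gives $|\langle e_{a'}(i),e_a(j)\rangle|\lesssim\omega_a(j)/\omega_{a'}(i)$. If exactly one of $t,t+1$ belongs to $\Sigma$, this is $O(\vartheta)$ for all $a\le t<a'$. The orthogonal projections on the first $t$ axes at $i$ and at $j$ have equal rank, so they differ by $O(\vartheta)$. Let $P_i$ be the orthogonal projection on the span of the $e_a(i)$, $a\in\Sigma$. It is a signed sum of such projections and possibly $I$. Hence $\|P_i-P_j\|\lesssim\vartheta$ on $J$.

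Let $j^*=\max J$, $P=P_{j^*}$ and $W=\ker P$. Let $\Pi_i$ be the projection on $\operatorname{ran}P_i$ along $W$. The map

$$P:(\operatorname{ran}P_i,\|\cdot\|_i)\to(\operatorname{ran}P,\|\cdot\|_{j^*})$$

has bounded norm. Its determinant is bounded away from zero, because the axes in $\Sigma$ are frozen. Its inverse is therefore bounded. As $P\Pi_i=P$, we obtain

$$\|\Pi_iw\|_i\asymp\|Pw\|_{j^*}\lesssim\|w\|_i,\qquad\|\Pi_i-P\|\lesssim\vartheta.\tag{13}$$

*Step 2: growth along $W$.* Let $i_0<\dots<i_d$ lie in $J$, and suppose that every free axis grows by a factor at least $1/\vartheta$ from each of these indices to the next. We claim that

$$\|w\|_{i_d}\lesssim\vartheta\|w\|_{i_0}\qquad(w\in W).\tag{14}$$

On $W$, use the coordinates $\phi_i(w)=\big(\langle w,e_a(i)\rangle/\omega_a(i)\big)_{a\notin\Sigma}$. Since $w=(I-\Pi_i)(I-P_i)w$, (13) gives $\|\phi_i(w)\|\asymp\|w\|_i$. The inverse $\phi_i^{-1}$ sends the $a$-th basis vector to $\omega_a(i)(I-\Pi_i)e_a(i)$, which has Euclidean length $O(\omega_a(i))$.

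The matrix $\phi_{i_{t+1}}\phi_{i_t}^{-1}$ is therefore bounded, and its $(a',a)$ entry is $O(\omega_a(i_t)/\omega_{a'}(i_{t+1}))$. This is $O(\vartheta)$ for $a'\ge a$, so the matrix is within $O(\vartheta)$ of a strictly upper triangular one. A product of $d$ such matrices is $O(\vartheta)$, which proves (14).

*Step 3: stabilizing the projections.* Equip $\operatorname{ran}P$ with $\|\cdot\|_{j^*}$. The sets $PQ_i$, $i\in J$, are nested and lie in a ball of radius $K$. Suppose two of them are at Hausdorff distance more than $\eta$, and add the unit ball to both. By separation, the difference of the resulting sets contains a cap of height $\eta$ of a unit ball, whose volume is $\gtrsim\eta^{(m+1)/2}$. Hence $J$ splits into $O(\eta^{-\nu_m})$ consecutive *pieces*, on each of which the sets $PQ_i$ are within distance $\eta$ of each other. For $m=0$ one piece suffices.

In a piece with first index $i_0$, choose $i_1,\dots,i_d$ as in Step 2, each as small as possible. The indices preceding $i_d$, or the whole piece if $i_d$ does not exist, are covered by $d$ short intervals. To prove (12), it remains to verify (b) when $j-\ell\ge i_d$ and $j+\ell$ lies in the piece.

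*Step 4: the matrix $B$.* Put $\Pi=\Pi_{i_0}$ and $\mathcal E=\mathcal E_{j-\ell}$. For $w\in Q_{j+\ell}$, choose $w'\in Q_{i_0}$ with $\|P(w-w')\|_{j^*}\le\eta$, and write

$$\Pi w=w'+\Pi(w-w')-(I-\Pi)w'.$$

The last two terms lie in $K\eta\mathcal E$, by (13) and (14). The estimate of the last term also applies to any $w'\in\mathbb B$. Thus

$$\Pi Q_{j+\ell}\subset Q_{j-\ell}+K\eta\mathcal E,\qquad(I-\Pi)\mathbb B\subset K\eta\mathcal E.\tag{15}$$

In the basis $e_a(j-\ell)$, let $B$ be the symmetric matrix that agrees with $\Pi$ on and above the diagonal. By (13), $B-\Pi$ is lower triangular with entries $O(\vartheta)$. Since the axes are ordered increasingly, $(B-\Pi)\mathcal E\subset K\vartheta\mathcal E$. Now $Q_{j+\ell}\cup\mathbb B\subset K4^\ell\mathcal E$ and $4^\ell\vartheta\le\eta$, so (15) holds with $B$ in place of $\Pi$. Taking $z=K\eta\zeta_{j-\ell}$ gives (b). □

**Theorem 4.3.** For an admissible run in $\mathbb R^d$, $d\ge2$, put

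$$G_j=\max_{2^j\le n<2^{j+1}}\sqrt n\,\|x_n-x^*\|.$$

There is $K$, depending on the problem and the run, such that

$$\#\{j:G_j>t\}\le Kt^{-\bar p}\log^{d+1}(1/t)\qquad(0<t\le\tfrac12).\tag{16}$$

Consequently $\|x_n-x^*\|=o(n^{-1/2})$ and $p_d\le\bar p$. Moreover, for each $p>\bar p$, we have $\|x_n-x^*\|\le n^{-1/2}(\log n)^{-1/p}$ outside a set of logarithmic density zero.

*Proof.* The case $C=\{0\}$ is trivial. Otherwise we apply Proposition 4.2, inside the linear span of $C$, to

$$Q_j=2^j\{F\le2^{-j}\}\subset K2^{j/2}\mathbb B.$$

A smaller dimension only improves the count. Convexity and $F(0)=0$ give the required inclusions, and also

$$\{F\le s\}\subset sQ_i\quad(s\ge2^{-i}),\qquad sQ_i\subset\{F\le s\}\quad(0\le s\le2^{-i}).\tag{17}$$

For small $\eta$, let $\ell$ be the least even integer with $2^{-(\beta-1)\ell/2}\le\eta^2$. Then $\ell\asymp\log(1/\eta)$. Let $j\ge\ell$.

If (a) holds, then $\operatorname{diam}Q_j<2^{j/2-\ell}$. Lemma 4.1 and (17) give $x_n\in K2^{-j}Q_j$ for $n\ge2^j$, so $G_j^2\lesssim\eta$.

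Suppose (b) holds, and consider the window $2^{j-\ell/2}\le n\le2^{j+1}$. On it, $2^{j-\ell}\le\eta^2n$ and $2^{-j-\ell}\le\eta/n$. Let $\theta_n=K_0/n$, with $K_0\ge1$ independent of $\eta$ and $j$, bound $F(x_n)$, $F(x_{n+1})$ and $\|x_n-x_{n+1}\|$.

Take $y\in\{x_n,x_{n+1}\}$ and $\|b\|\le\theta_n$, and put $s=\max\{F(y),2^{-j-\ell}\}\le\theta_n$. By (17), $y\in sQ_{j+\ell}$. Since (b) also implies $z\in K\eta Q_{j-\ell}$, we get

$$y':=(By+sz)+\big((I-B)b+\theta_nz\big)+(\theta_n-s)z\ \in\ (s+2K\eta\theta_n)\,Q_{j-\ell}.$$

The coefficient on the right is $O(1/n)$, hence at most $2^{-(j-\ell)}$ for small $\eta$. Therefore

$$y'\in C,\qquad F(y')\le F(y)+K\eta/n,\qquad\|y'\|\lesssim\eta n^{-1/2}.\tag{18}$$

The same norm bound holds for $\theta_nz$, and hence for $By$. By Lemma 4.1,

$$V_n:=\langle(I-B)x_n,x_n\rangle-4\theta_n\langle z,x_n\rangle=\|x_n\|^2+O(\eta/n).$$

Put $\delta=x_n-x_{n+1}$ and $g=\frac12(I-B)(x_n+x_{n+1})-2\theta_nz$. As $B$ is symmetric,

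$$V_n-V_{n+1}=2\langle\delta,g\rangle+O(\eta/n^2).$$

The points $x_n-g$ and $x_{n+1}-g$ have the form $y'$, with $(y,b)=(x_n,\delta/2)$ and $(x_{n+1},-\delta/2)$ respectively. Since $x_{n+1}-g\in C$, the projection inequality gives $\langle\delta,g\rangle\ge\rho_n\langle u_n,g\rangle$. By (10) at $x_n-g$ and by (18),

$$\langle u_n,g\rangle\ge\tfrac\mu2\|g\|^2-\varepsilon_n-K\eta/n,\qquad\|g\|^2=V_n+O(\eta/n).$$

It follows that

$$V_{n+1}\le\Big(1-\frac\beta n\Big)V_n+K\Big(\frac\eta{n^2}+\frac{\varepsilon_n}n\Big).$$

Iterating from the start of the window, we obtain

$$G_j^2\lesssim2^{-(\beta-1)\ell/2}+\eta+\sum_{n\text{ in the window}}\varepsilon_n .$$

Each $n$ lies in $O(\ell)$ windows, so the last sum exceeds $\eta$ for only $O(\ell/\eta)$ indices $j$. Since $\bar p\ge2$, we conclude that $G_j^2\lesssim\eta$ for all but $O(\ell^{d+1}\eta^{-\bar p/2})$ indices. This proves (16).

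For $p>\bar p$, (16) gives $\sum G_j^p<\infty$. It also shows that only $o(J)$ indices $j<J$ have $G_j>J^{-1/p}$. The remaining assertions follow. □

## 5. Conclusion

Theorems 2.2, 3.3 and 4.3 prove (2). For the error estimates of [8], they have three consequences.

(i) With summable tolerances that are $O(1/n)$, both $A_1(h)$ and $A_2(h)$ gain a power of $\log n$ outside a set of logarithmic density zero.

(ii) For $A_1(h)$ with steps $c/(n+\sigma)$, $\sigma>c>1$, no gain of a power of $n$ can be guaranteed in any dimension $d\ge2$. This holds even with a quadratic kernel, a compact domain and exact subgradients. The examples use the freedom that the algorithm leaves in choosing $x_0$ and $v_n$.

(iii) The critical power $1/p_d$ of the logarithm is exactly $1/2$ in the plane, and it lies between $(2+o(1))/d^2$ and $(4+o(1))/d^2$ as $d\to\infty$. Its exact value for $d\ge3$ remains open.
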